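\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\eps{\epsilon}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\Z}{{\cal Z}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title{A third function in the hypercontractive inequality,\\ and its optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For uniform $\eps$-correlated strings $X,Y\in\{0,1\}^n$, $0<\eps<1$, the hypercontractive inequality states that $E[f(X)g(Y)]\le |f|_{1+\eps}|g|_{1+\eps}$. Although these exponents are optimal, we show that there is room for a third function:
$$
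E[f(X)g(Y)h(X-Y)]\le |f|_{1+\eps}\,|g|_{1+\eps}\,|h|_{1+3/\eps}.
$$
We prove a matching lower bound: with any smaller third exponent, Hamming spheres violate the inequality by a factor exponential in $n$. We also find the optimal third exponent on the biased cube when $f$ and $g$ share the critical exponent. For functions of $X\oplus Y$ on the uniform cube we find it for every critical pair of exponents, in both the forward and the reverse inequality. For resampling noise on a uniform alphabet of three or more letters, at the common critical exponent, no finite third exponent works.
\end{abstract}

\section{Introduction}
Fix $\eps\in(0,1)$. Let $X$ be uniform on $\{0,1\}^n$, and form $Y$ by keeping each coordinate of $X$ with probability $\eps$ and resampling it otherwise, independently. We call $(X,Y)$ an \emph{$\eps$-correlated pair}. All functions in this note are nonnegative, and $|f|_p=E[f^p]^{1/p}$, where the expectation is over the random variable to which $f$ is applied. Our starting point is the following.

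\begin{theorem}[Bonami \cite{Bonami}, Gross \cite{Gross}, Beckner \cite{Beckner}]
For all $f$ and $g$,
\begin{equation}\label{two}
E[f(X)g(Y)]\le |f|_{1+\eps}|g|_{1+\eps}.
\end{equation}
\end{theorem}

Friedgut \cite{F} proved (\ref{two}) by weighing the entropy of a pair of strings against the entropies of its two marginals. Neither the exponent nor the constant in (\ref{two}) can be lowered, but his proof suggests another direction in which to push. The pair has a third natural projection, which records where the strings disagree, and the law of this projection enters his one-bit functional only through a linear term. Can its entropy be charged too, without giving up anything on the first two? We show that it can, and determine by exactly how much. With $X-Y\in\{-1,0,1\}^n$, the inequality
\begin{equation}\label{three}
E[f(X)g(Y)h(X-Y)]\le |f|_{1+\eps}|g|_{1+\eps}|h|_r
\end{equation}
holds for all $f,g,h$ if and only if $r\ge 1+3/\eps$ (Theorem \ref{main}). Inequality (\ref{two}) is the case $r=\infty$.

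\medskip\noindent{\bf Remarks:}
\begin{itemize}
\item For sets, with $\mu$ the uniform measure, (\ref{three}) reads
$$
\Pr[X\in\X,\,Y\in\Y,\,X-Y\in\Z]\le \big(\mu(\X)\mu(\Y)\big)^{\frac1{1+\eps}}\Pr[X-Y\in\Z]^{\frac{\eps}{3+\eps}} .
$$
The last exponent is optimal even in this case, and even if a factor subexponential in $n$ is allowed. Taking $h$ to be a density shows that (\ref{two}) survives, with the same exponents and the constant $|h|_{1+3/\eps}$, when the noise bits $X_i\oplus Y_i$ are given an arbitrary joint law, independent of $X$.

\item For $\eps$-correlated standard Gaussians, (\ref{three}) holds with $r=\frac{1+\eps}{2\eps}$. This is a form of the sharp Young inequality of Beckner \cite{Beckner} and Brascamp and Lieb \cite{BL}; see \cite{CDP}. So the cube and Gauss space, which have the same exponents for two functions, differ for three. The cube's third exponent is larger by a factor between 4 and 6.

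\item Friedgut mentions four variants of (\ref{two}): biased measures, other pairs of exponents, the reverse inequality, and larger alphabets. We treat each of them. The optimal biased inequality with equal exponents \cite{Olesz,Wolff} also admits a function of $X-Y$, and Theorem \ref{biased} gives its best exponent. On the uniform cube, if $(p-1)(q-1)=\eps^2$ and $p,q>1$, a function of $X\oplus Y$ can be inserted exactly when
$$
(r-1)(p+q-2)\ge 6,
$$
and Borell's reverse inequality \cite{Borell} has a corresponding sharp extension (Theorem \ref{pq}). Section \ref{limits} shows that no other coordinatewise statistic can be used in the forward inequality on the uniform cube, and that the phenomenon disappears on larger uniform alphabets.
\end{itemize}

The link between hypercontractivity and entropy goes back to Ahlswede and G\'acs \cite{AG}. General dualities were proved by Carlen and Cordero-Erausquin \cite{CCE} and by Nair \cite{Nair}. They turn questions such as ours into optimisation problems on a single coordinate, which must then be solved. For two functions this was done through an analysis of stationary points by Friedgut \cite{F} and by Nair and Wang \cite{NW}, and our arguments are in the same spirit.

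Several other strengthenings of hypercontractivity are known. Those in \cite{PS,KS,YAC} improve the exponents for functions concentrated on exponentially small sets. A sharp remainder in the two-point logarithmic Sobolev inequality is given in \cite{CLL}, and sharp Young inequalities on $\{0,1\}^n\subset\mathbb Z^n$ with counting measure in \cite{BIMP}. The closest to our question is Polyanskiy's theorem on spherical averages \cite{P}. In our terms it concerns $(p,q)=(1+\eps^2,2)$ and one particular $h$, the indicator of the typical distance, for which it gives a better bound than ours. We know of no earlier result on the cube that allows an arbitrary $h$, with a finite exponent, while $f$ and $g$ keep their critical exponents.

It may help to say where the extra room comes from. At the critical exponents the two-point inequality is tight to second order around the constant functions, but not to fourth order. On the uniform cube, a function of the disagreements first makes itself felt at fourth order too. Balancing these two terms gives the lower bound. Most of the work is in showing that nothing worse happens far from the constants.

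\section{Main Theorem}
\subsection{Reduction to one coordinate}
In this subsection $(X_i,Y_i)$, $1\le i\le n$, are independent pairs with a common law $\pi$ of full support on $\Omega^2$, where $\Omega$ is finite. A \emph{coordinatewise statistic} is a vector $Z$ with $Z_i=\phi(X_i,Y_i)$ for a fixed map $\phi$. For $p,q,r>1$ consider
\begin{equation}\label{general}
E[f(X)g(Y)h(Z)]\le |f|_p|g|_q|h|_r .
\end{equation}
Put $C(f,g)=E[f(X)g(Y)\mid Z]$ and $\frac1r+\frac1s=1$. By the duality of $L^r$ and $L^s$, (\ref{general}) holds for all $h$ if and only if
\begin{equation}\label{dual}
|C(f,g)|_s\le |f|_p|g|_q .
\end{equation}
By continuity we may take $f$ and $g$ strictly positive. Then $|f|_t$ makes sense for every real $t$, with $|f|_0=\exp E[\log f]$, and is nondecreasing in $t$. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. The next two lemmas follow standard lines.

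\begin{lemma}\label{tensor}
Let $p,q$ be real and $s\ge1$. If (\ref{dual}) holds for all positive $f,g$ when $n=1$, then it does for every $n$. For $s\le1$ the same is true of the reverse inequality.
\end{lemma}
\begin{proof}
Let $f_x,g_y$ be the restrictions obtained by fixing the last coordinate. Then
$$
C(f,g)(\cdot,z_n)=\sum_{x,y}\Pr[X_n=x,Y_n=y\mid Z_n=z_n]\;C(f_x,g_y).
$$
By Minkowski's inequality and induction, the $s$-norm of this function is at most $C(F,G)(z_n)$, where $F(x)=|f_x|_p$ and $G(y)=|g_y|_q$. Now take the $s$-norm in $z_n$ and use the case $n=1$. For $s\le1$ Minkowski's inequality for positive functions is reversed, and so is each step.
\end{proof}

A \emph{type class} is the set of all strings in which each letter appears a prescribed number of times. For two letters it is a Hamming sphere.

\begin{lemma}\label{sets}
Let $p,q,r>1$, and suppose that (\ref{general}) fails for $n=1$. Then there is $\eta>0$ such that for all large $n$ there are type classes $\X,\Y,\Z$ with
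$$
\Pr[X\in\X,Y\in\Y,Z\in\Z]\ge e^{\eta n}\Pr[X\in\X]^{1/p}\Pr[Y\in\Y]^{1/q}\Pr[Z\in\Z]^{1/r}.
$$
\end{lemma}
\begin{proof}
Take positive $f,g,h$ on one coordinate with $|f|_p=|g|_q=|h|_r=1$ and $K=E[fgh]>1$, and let $\rho=fgh\,\pi/K$. We use the Gibbs inequality
\begin{equation}\label{gibbs}
E_\rho[\log F]\le D(\rho\|\pi)+\log E_\pi[F],
\end{equation}
valid for any two laws. Applying it to $f^p,g^q,h^r$ and the three marginals, and using $E_\rho[\log (fgh)]=D(\rho\|\pi)+\log K$, we get
$$
\tfrac1pD(\rho_X\|\pi_X)+\tfrac1qD(\rho_Y\|\pi_Y)+\tfrac1rD(\rho_Z\|\pi_Z)-D(\rho\|\pi)\ge\log K .
$$
For large $n$ we may round $\rho$ to a law with denominator $n$, keeping the left hand side above $\frac12\log K$. Let $\X,\Y,\Z$ be the type classes of its marginals. By the usual estimates for types \cite[Theorem 11.1.4]{CT}, $\Pr[X\in\X]\le e^{-nD(\rho_X\|\pi_X)}$, and likewise for $\Y$ and $\Z$, while $(X,Y)$ has type $\rho$ with probability at least $(n+1)^{-|\Omega|^2}e^{-nD(\rho\|\pi)}$. The lemma follows.
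\end{proof}

\subsection{The case of equal exponents}\label{equal}
\begin{theorem}\label{main}
Let $\eps\in(0,1)$, and let $(X,Y)$ be an $\eps$-correlated pair with $X$ uniform on $\{0,1\}^n$. If $r\ge1+3/\eps$, then for all $f,g,h$,
$$
E[f(X)g(Y)h(X-Y)]\le |f|_{1+\eps}|g|_{1+\eps}|h|_r .
$$
If $1\le r<1+3/\eps$, then there is $\eta>0$ such that for all large $n$ there are Hamming spheres $\X,\Y$ and an integer $0\le k\le n$ with
$$
\Pr[X\in\X,Y\in\Y,\dist(X,Y)=k]\ge e^{\eta n}\big(\mu(\X)\mu(\Y)\big)^{\frac1{1+\eps}}\Pr[\dist(X,Y)=k]^{\frac1r}.
$$
\end{theorem}

We prove this together with its biased version. Let the $X_i$ be independent with $\Pr[X_i=1]=\alpha\le\frac12$, and form $Y$ as before, resampling from the same biased law. Then
$$
\pi_{11}=\alpha^2+\eps\alpha(1-\alpha),\qquad \pi_{00}=(1-\alpha)^2+\eps\alpha(1-\alpha).
$$
Write $\theta=4\alpha(1-\alpha)$ and $\delta=\Pr[X_i\ne Y_i]=(1-\eps)\theta/2$. For $\alpha<\frac12$ the least $p$ for which $E[f(X)g(Y)]\le|f|_p|g|_p$ always holds is known \cite{Olesz,Wolff}, and can be written as
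\begin{equation}\label{p}
p=\frac{2\log\big((1-\alpha)/\alpha\big)}{\log(\pi_{00}/\pi_{11})}.
\end{equation}
Our proof does not use this fact.

\begin{theorem}\label{biased}
Let $\eps\in(0,1)$ and $\alpha\in(0,\frac12)$, and let $p$ be given by (\ref{p}). The equation
\begin{equation}\label{sstar}
\left((1-\delta)\Big(\frac{2\sqrt{\pi_{00}\pi_{11}}}{1-\delta}\Big)^{s}+\delta\right)^{1/s}=\theta^{1/p}
\end{equation}
has a unique positive solution $s^*$, and $1<\frac{p+2}3<s^*<p<2$. For $r\ge1$, the inequality
$$
E[f(X)g(Y)h(X-Y)]\le |f|_p|g|_p|h|_r
$$
holds for all $n,f,g,h$ if and only if $r\ge s^*/(s^*-1)$. For smaller $r$, indicator functions violate it by a factor exponential in $n$.
\end{theorem}

\noindent{\bf Proof of Theorems \ref{main} and \ref{biased}:}
By Lemmas \ref{tensor} and \ref{sets} we need only decide when (\ref{dual}) holds for $n=1$ and $Z=X-Y$. If $\alpha=\frac12$ set $p=1+\eps$. Pass to the signs $x=(-1)^{X_1}$, $y=(-1)^{Y_1}$, and let $u_0=\frac12\log(\pi_{00}/\pi_{11})$, which is zero in the uniform case and positive otherwise. In both cases
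\begin{equation}\label{means}
E[x\mid x=y]=\tanh u_0,\qquad E[x]=(1-\delta)\tanh u_0=\tanh(pu_0/2),
\end{equation}
and so $\theta=\cosh^{-2}(pu_0/2)$. Also $1<p<2$. In the biased case the upper bound follows from (\ref{means}), and the lower bound from $\pi_{11}/\alpha^2>\pi_{00}/(1-\alpha)^2$.

Up to constant factors, any two positive functions can be written as
$$
f(x)=e^{(u+v-u_0)x/2},\qquad g(y)=e^{(u-v-u_0)y/2}
$$
with $u,v$ real. Then $C(f,g)$ equals $\cosh u/\cosh u_0$ with probability $1-\delta$, and $e^{\pm v}$ with probability $\delta/2$ each. Moreover $|f|_p^p=\sqrt\theta\cosh(p(u+v)/2)$ and $|g|_p^p=\sqrt\theta\cosh(p(u-v)/2)$. So (\ref{dual}) becomes
\begin{equation}\label{uv}
(1-\delta)\Big(\frac{\cosh u}{\cosh u_0}\Big)^s+\delta\cosh(sv)\le\Big(\theta\,\frac{\cosh(pu)+\cosh(pv)}2\Big)^{s/p}.
\end{equation}
Both sides are even in $u$ and in $v$, so we take $u,v\ge0$. We first get rid of $v$.

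\begin{claim}\label{axis}
Let $1\le s\le p$. If (\ref{uv}) holds whenever $v=0$, then it always holds.
\end{claim}
\begin{proof}
Suppose first that $u=0$. By the case $u=v=0$, and since $2\delta\le\theta\le\theta^{s/p}$, the left hand side is at most
$$
\theta^{s/p}+2\delta\sinh^2(sv/2)\le\theta^{s/p}\cosh^2(sv/2)\le\theta^{s/p}\cosh^{2s/p}(pv/2),
$$
which is the right hand side. The last step is the monotonicity of norms.

In general let $\kappa=\min(\cosh^su,\cosh(sv))\ge1$, and define $u'\in[0,u]$ and $v'\in[0,v]$ by
$$
\cosh^su'=\kappa^{-1}\cosh^su,\qquad \cosh(sv')=\kappa^{-1}\cosh(sv).
$$
One of $u',v'$ is zero, so (\ref{uv}) holds at $(u',v')$. Moving from there to $(u,v)$ multiplies the left hand side by exactly $\kappa$. The functions $\cosh(pu)/\cosh^pu$ and $\cosh(pv)/\cosh^{p/s}(sv)$ are nondecreasing, as their logarithmic derivatives show. Hence the same move multiplies each of $\cosh(pu')$ and $\cosh(pv')$ by at least $\kappa^{p/s}$, and the right hand side by at least $\kappa$.
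\end{proof}

For $v=0$, inequality (\ref{uv}) says that $\Delta(u)\ge0$, where
$$
\Delta(u)=\frac1p\log\big(\theta\cosh^2(pu/2)\big)-\frac1s\log\Big((1-\delta)\Big(\frac{\cosh u}{\cosh u_0}\Big)^s+\delta\Big).
$$
Note that $\Delta(u_0)=0$, and that
$$
\Delta'(u)=\tanh(pu/2)-\tau\tanh u,\qquad\text{where}\quad\frac{\tau}{1-\tau}=\frac{1-\delta}\delta\Big(\frac{\cosh u}{\cosh u_0}\Big)^s .
$$
Put $\beta=p/2$ and $\gamma=1-p/2$, so that $\beta>\gamma>0$, and let
$$
\varphi(u)=\log\frac{\sinh(\beta u)}{\sinh(\gamma u)},\qquad \varphi(0)=\log\frac\beta\gamma,\qquad \ell(u)=\log\cosh u .
$$
The number $\tau'=\tanh(\beta u)/\tanh u$ satisfies $\tau'/(1-\tau')=e^{\varphi(u)+\ell(u)}$. Also $(1-\delta)/\delta=e^{\varphi(u_0)+\ell(u_0)}$. This follows from (\ref{means}) in the biased case, and in the uniform case both sides equal $\frac{1+\eps}{1-\eps}$. Comparing $\tau'$ with $\tau$, we see that for $u>0$ the derivative $\Delta'(u)$ has the sign of
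$$
\Gamma(u)=\varphi(u)-\varphi(u_0)-(s-1)\big(\ell(u)-\ell(u_0)\big).
$$

\begin{claim}\label{convex}
As $u$ runs from $0$ to $\infty$, the slope $d\varphi/d\ell$ increases strictly from $(p-1)/3$ to $p-1$. In particular $\Gamma$ is a strictly convex function of $\ell$.
\end{claim}
\begin{proof}
Let $d=\beta-\gamma=p-1$ and $H_\beta(t)=\beta\sinh t-\sinh(\beta t)$, and define $H_\gamma$ likewise. Since $\beta+\gamma=1$, the product formulas for hyperbolic functions give
$$
\frac{\varphi'(u)}{\ell'(u)}=\frac{(d\sinh u-\sinh(du))\cosh u}{(\cosh u-\cosh(du))\sinh u}=\frac{H_\beta(2u)-H_\gamma(2u)}{H_\beta(2u)+H_\gamma(2u)} .
$$
Write $H_\beta=\sum a_kt^k$ and $H_\gamma=\sum b_kt^k$, with $k\ge3$ odd. These coefficients are positive, and
$$
\frac{a_k}{b_k}=\frac{\beta-\beta^k}{\gamma-\gamma^k}=\frac{1+\beta+\dots+\beta^{k-2}}{1+\gamma+\dots+\gamma^{k-2}}
$$
increases strictly with $k$, since $(\beta/\gamma)^j$ increases with $j$. As in \cite{BK}, it follows that
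$$
t\,(H_\beta'H_\gamma-H_\beta H_\gamma')=\sum_{j<k}(k-j)(a_kb_j-a_jb_k)\,t^{j+k}>0 .
$$
So $H_\beta/H_\gamma$ increases strictly, from $\frac{1+\beta}{1+\gamma}$ at $0$ to $\frac\beta\gamma$ at $\infty$. The corresponding slopes are $d/3$ and $d$.
\end{proof}

\emph{The uniform case.} Here $u_0=0$. If $s=1+\eps/3$, which is the conjugate of $1+3/\eps$, then Claim \ref{convex} gives $\Gamma(u)>0$ for all $u>0$. Hence $\Delta\ge0$, and (\ref{uv}) follows from Claim \ref{axis}. If $s>1+\eps/3$, then $\Gamma$, and with it $\Delta$, is negative for small $u>0$. In this counterexample $v=0$, so $C(f,g)$ depends only on $X_1\oplus Y_1$. Lemma \ref{sets} with $Z=X\oplus Y$ therefore gives the required spheres. An example for one value of $r$ serves for all smaller values, so $r=1$ is covered too.

\emph{The biased case.} Equation (\ref{sstar}) says that $\Delta(0)=0$. Its left hand side is a power mean of two distinct numbers, so $\Delta(0)$ is continuous and strictly decreasing in $s$. If $s=(p+2)/3$, then $\Gamma<0$ on $(0,u_0)$ by Claim \ref{convex}, so $\Delta(0)>0$. If $s=p$, then $\Gamma>0$ there, so $\Delta(0)<0$. This gives the existence, uniqueness and location of $s^*$, and shows that (\ref{uv}) fails at $u=v=0$ whenever $s>s^*$.

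Finally let $s=s^*$. Since $\Delta(0)=\Delta(u_0)=0$, the function $\Gamma$ vanishes at some $u_1\in(0,u_0)$, as well as at $u_0$. By strict convexity it is positive on $(0,u_1)$, negative on $(u_1,u_0)$ and positive beyond $u_0$. Thus $\Delta$ rises from $0$, falls back to $0$ at $u_0$, and rises again. So $\Delta\ge0$, and Claim \ref{axis} completes the proof. \qed

\subsection{The general exponents, and the reverse inequality}
We return to the uniform measure and take $Z=X\oplus Y$. Its law $\nu$ is that of $n$ independent bits, each equal to $1$ with probability $\frac{1-\eps}2$. Since $Z$ is independent of $X$, the function $C(f,g)$ is the convolution $f*g(z)=E[f(X)g(X\oplus z)]$. The case $s=1$ of the next theorem is the hypercontractive inequality in part (i), and Borell's inequality in part (ii).

\begin{theorem}\label{pq}
Let $\eps\in(0,1)$, let $(p-1)(q-1)=\eps^2$, and let $s$ be real. The norm of $f*g$ is taken with respect to $\nu$.
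\begin{itemize}
\item[(i)] If $p,q>1$, then $|f*g|_s\le|f|_p|g|_q$ for all $n$ and all positive $f,g$ if and only if $s\le\frac{p+q+4}6$.
\item[(ii)] If $p,q<1$, then $|f*g|_s\ge|f|_p|g|_q$ for all $n$ and all positive $f,g$ if and only if $s\ge\frac{p+q+4}6$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:}
Write $L=\artanh$. The proof rests on the following estimate.

\begin{claim}\label{key}
For $a,c\in(0,1)$ let $\eps_a=L(ca)/L(a)$. Then $L(c)-L(\eps_a)\ge\frac13\,a\,L(ca)$.
\end{claim}
\begin{proof}
Let $\lambda=L(a)$. Then $c=\tanh(\eps_a\lambda)/\tanh\lambda$, so $\frac{1+c}{1-c}=\frac{\sinh((1+\eps_a)\lambda)}{\sinh((1-\eps_a)\lambda)}$. Hence
$$
L(c)-L(\eps_a)=\frac12\int_{(1-\eps_a)\lambda}^{(1+\eps_a)\lambda}\Lambda(t)\,dt,\qquad \Lambda(t)=\coth t-\frac1t=\sum_{k\ge1}\frac{2t}{t^2+k^2\pi^2}.
$$
The series shows that $\Lambda(t)/t$ is decreasing, so $\Lambda(t)\ge t\Lambda(2\lambda)/(2\lambda)$ in the range of integration. This gives
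$$
L(c)-L(\eps_a)\ge\tfrac12\eps_a\lambda\,\Lambda(2\lambda)=\tfrac12L(ca)\,\Lambda(2\lambda).
$$
Comparing power series, $\lambda=\sum_{k\ge0} \frac{a^{2k+1}}{2k+1}\ge\frac a{1-a^2/3}$. Therefore $\Lambda(2\lambda)=\frac{1+a^2}{2a}-\frac1{2\lambda}\ge\frac{2a}3$.
\end{proof}

Let $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii), and put
$$
P=\sigma(p-1),\qquad Q=\sigma(q-1),\qquad S=\sigma(s-1).
$$
So $P,Q>0$ and $PQ=\eps^2$. By Lemma \ref{tensor} and the monotonicity of norms, it is enough to show that for $n=1$ the inequality holds if $S=(P+Q)/6$, and fails if $S$ is larger.

Use signs $x,y$ as before, and let $z=xy$, so that $E[z]=\eps$. For $f=1+ax$ and $g=1+by$ we have $f*g=1+abz$. The norms of $f$ and $g$ do not depend on the signs of $a$ and $b$, and $|1-mz|_s\le|1+mz|_s$ for $0\le m<1$. So the question is whether
$$
\Delta(a,b)=\sigma\big(\log|1+ax|_p+\log|1+by|_q-\log|1+\sigma abz|_s\big)
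$$
is nonnegative for all $a,b\in(0,1)$.

For a nonconstant random sign $\xi$, a real $t$ and $|m|<1$, differentiation gives
$$
m\frac{d}{dm}\log|1+m\xi|_t=\frac{m\omega}{1+m\omega},
$$
where
$$
\omega=\frac{E[\xi(1+m\xi)^{t-1}]}{E[(1+m\xi)^{t-1}]}=\tanh\big(L(E[\xi])+(t-1)L(m)\big).
$$
Set $m=ab$ and $J(w)=w/(1+\sigma w)$, an increasing function on $(0,1)$. Then
\begin{equation}\label{diff}
d\Delta=J(w_1)\,d\log a+J(w_2)\,d\log b-J(w_3)\,d\log m,
\end{equation}
where
$$
w_1=a\tanh(PL(a)),\quad w_2=b\tanh(QL(b)),\quad w_3=m\tanh\big(L(\eps)+SL(m)\big).
$$
Both $a\mapsto w_1$ and $b\mapsto w_2$ are increasing diffeomorphisms of $(0,1)$. By (\ref{diff}), on each hyperbola $ab=m$ the minimum of $\Delta$ is attained at the unique point where $w_1=w_2$. These points form a curve, parametrised by the common value $w\in(0,1)$. Along it $m$ increases with $w$, $\Delta\to0$ as $w\to0$, and $d\Delta/d\log m=J(w)-J(w_3)$.

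On this curve put $c=w/m$, so that $\tanh(PL(a))=cb$ and $\tanh(QL(b))=ca$. We must have $c<1$, for otherwise $PL(a)\ge L(b)$ and $QL(b)\ge L(a)$, contradicting $PQ<1$. Thus $d\Delta/d\log m$ has the sign of
\begin{equation}\label{sign}
L(c)-L(\eps)-SL(m).
\end{equation}
Since $P=L(cb)/L(a)$ and $Q=L(ca)/L(b)$, we have $\eps_a\eps_b=PQ=\eps^2$ in the notation of Claim \ref{key}. The function $L$ is increasing and convex on $[0,1)$, so $L(\eps)\le\frac12(L(\eps_a)+L(\eps_b))$. Applying the claim to $a$ and to $b$ gives
$$
L(c)-L(\eps)\ge\frac{aL(ca)+bL(cb)}6=\frac{Q\,aL(b)+P\,bL(a)}6\ge\frac{P+Q}6L(ab),
$$
where the last step uses convexity and $L(0)=0$. So for $S=(P+Q)/6$ the expression (\ref{sign}) is nonnegative, and $\Delta\ge0$.

For the lower bound let $w\to0$ along the curve. Then $w\sim Pa^2\sim Qb^2$, so $m\sim w/\eps$ and $c\to\eps$. From $\eps_a=c\,(1-(1-c^2)a^2/3+O(a^4))$ and the same expansion for $\eps_b$,
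$$
\eps=\sqrt{\eps_a\eps_b}=c-\tfrac16c(1-c^2)(a^2+b^2)+O(w^2).
$$
Hence $L(c)-L(\eps)\sim\eps(a^2+b^2)/6\sim(P+Q)m/6$. If $S>(P+Q)/6$, then (\ref{sign}) is negative for all small $w$, and so is $\Delta$. \qed

\medskip
A limiting case of part (i) concerns the strong data processing inequality of \cite{AG}, by which adding noise of law $\nu$ multiplies relative entropy with respect to $\mu$ by at most $\eps^2$. We obtain the sharp linear penalty for using any other noise, and it does not depend on $\eps$. Below we identify a random variable with its law.

\begin{corollary}
Let $\eps\in(0,1)$, and let $U,N$ be independent random vectors in $\{0,1\}^n$ with arbitrary laws. Then
$$
D(U\oplus N\|\mu)\le\eps^2D(U\|\mu)+6\,D(N\|\nu).
$$
For each $\eps$ the constant $6$ is best possible.
\end{corollary}
\begin{proof}
Take $p,q>1$ as in Theorem \ref{pq}, $s=(p+q+4)/6$, and $r$ conjugate to $s$. Let $f^p,g^q,h^r$ be the densities of $U\oplus N$, $U$, $N$ with respect to $\mu,\mu,\nu$. Then $E[f(X)g(Y)h(X\oplus Y)]\le1$. The relative entropy of $(U\oplus N,U)$ with respect to $(X,Y)$ is $D(U\|\mu)+D(N\|\nu)$, so (\ref{gibbs}) gives
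$$
\tfrac1pD(U\oplus N\|\mu)\le\big(1-\tfrac1q\big)D(U\|\mu)+\tfrac1sD(N\|\nu).
$$
Multiply by $p$ and let $p\to\infty$. Then $p(1-1/q)\to\eps^2$ and $p/s\to6$.

For optimality take $n=1$, and let $(-1)^U$ and $(-1)^N$ have means $b$ and $\eps+t$, where $b^2=6t/(\eps(1-\eps^2))$ and $t\downarrow0$. A sign of mean $b$ has relative entropy $b^2/2+b^4/12+O(b^6)$ with respect to a uniform sign. Hence
$$
D(U\oplus N\|\mu)-\eps^2D(U\|\mu)=\eps tb^2-\frac{\eps^2(1-\eps^2)b^4}{12}+O(t^3)=\frac{3t^2}{1-\eps^2}+O(t^3),
$$
whereas $D(N\|\nu)=\frac{t^2}{2(1-\eps^2)}+O(t^3)$.
\end{proof}

\subsection{The cases with no room for a third function}\label{limits}
One might hope to let $h$ see more of the pair, at the price of a larger exponent. Among coordinatewise statistics this is impossible: on the uniform cube, Theorems \ref{main} and \ref{pq}(i) already use the finest ones available.

\begin{proposition}
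Let $(X,Y)$ be a uniform $\eps$-correlated pair, let $p,q>1$ with $(p-1)(q-1)=\eps^2$, and let $Z$ be a coordinatewise statistic. If (\ref{general}) holds for all $f,g,h$ with some finite $r$, then $Z$ is a function of $X-Y$. If moreover $p\ne q$, then $Z$ is a function of $X\oplus Y$.
\end{proposition}
\begin{proof}
Take $n=1$, $P=p-1$, $Q=q-1$, $f=1+t\sqrt Q\,x$ and $g=1+t\sqrt P\,y$. Let $W=E[\sqrt Q\,x+\sqrt P\,y\mid Z]$. As $t\to0$,
\begin{align*}
|f|_p|g|_q&=1+\eps^2t^2+O(t^3),\\
|C(f,g)|_s&=1+\eps^2t^2+\tfrac{s-1}2E[W^2]\,t^2+O(t^3).
\end{align*}
Since $s>1$, (\ref{dual}) forces $W=0$. So the numbers $4\pi(x,y)(\sqrt Q\,x+\sqrt P\,y)$ sum to zero over each level set of $Z$. They equal $\pm(1+\eps)(\sqrt Q+\sqrt P)$ at the two points with $x=y$, and $\pm(1-\eps)(\sqrt Q-\sqrt P)$ at the other two. The first pair is larger in absolute value, so the two points with $x=y$ lie in the same level set. If $P\ne Q$, the other two must then also share a level set.
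\end{proof}

Finally, let $X$ be uniform on $\{1,\dots,k\}^n$, and form $Y$ by keeping each coordinate with probability $\eps$ and resampling it otherwise. Wolff \cite{Wolff} showed that the least $p$ for which $E[f(X)g(Y)]\le|f|_p|g|_p$ always holds is the same as on the cube with bias $1/k$. This reduction to two points does not extend to three functions.

\begin{proposition}
Let $k\ge3$, let $p=q$ be given by (\ref{p}) with $\alpha=1/k$, and let $Z_i$ be the indicator of $X_i\ne Y_i$. For every finite $r\ge1$, indicator functions violate (\ref{general}) by a factor exponential in $n$. The same is therefore true for $Z=X-Y \bmod k$.
\end{proposition}
\begin{proof}
Take $n=1$. Let $x=-1$ if $X_1=1$ and $x=1$ otherwise, and define $y$ from $Y_1$ in the same way. These are the biased signs of Section \ref{equal}, with $\alpha=1/k$. Take $u=-u_0$ and $v=0$ there, that is, $f=e^{-u_0x}$ and $g=e^{-u_0y}$. The formulas preceding (\ref{uv}) give $E[fg]=1=|f|_p|g|_p$.

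On the event $X_1\ne Y_1$ the product $fg$ takes only the values $1$ and $e^{-2u_0}<1$, and the second has positive probability because $k\ge3$. So $C(f,g)$ has mean $1$ and is not constant. Hence $|C(f,g)|_s>1$ for every $s>1$, and Lemma \ref{sets} applies.
\end{proof}

\end{document}
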